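# An Iterated-Logarithm Hierarchy for the Rescaled Regret of Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest factor $\rho_n$ for which a learner in a structured bandit can keep the expected number of pulls of every sub-optimal arm below $\rho_n/\Delta^2$. For $K$-armed Gaussian problems that are piecewise linear in one parameter, $\rho_n$ is either bounded or of the exact order of a $k$-fold iterated logarithm with $k\le 3K-3$. The bound on $k$ is attained, and every $k$ occurs. With several parameters the same hierarchy holds up to a constant power. With two arms there are exactly four rates, determined by the easy, ambiguous and hard parameters of Lattimore and Munos. For an example of Bubeck, Perchet and Rigollet we show that $\rho_n\sim2\log\log\log n$.

## 1 Introduction

In a structured bandit the learner is given a set $\Theta\subset\mathbb R^K$ that contains the unknown vector of mean rewards. Let $\Delta_j(\theta)$ be the gap of arm $j$, and $T_j(n)$ the number of times it is chosen in $n$ steps. Regret bounds usually have the form $\rho\sum_{j:\Delta_j>0}1/\Delta_j$, and are proved by showing that $\mathbb E T_j(n)\le\rho/\Delta_j^2$. We ask how small $\rho$ can be, uniformly over $\Theta$. For an algorithm $\pi$ define
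$$\rho_n(\pi)=\sup_{\theta\in\Theta}\max_j\Delta_j(\theta)^2\,\mathbb E_\theta T_j(n),\qquad \rho_n=\inf_\pi\rho_n(\pi).$$
For two arms this is the rescaled regret of Bubeck, Perchet and Rigollet [2]. The algorithm UCB-S of Lattimore and Munos [1] achieves $O(\log n)$. Their finite regret bounds replace $\log n$ by a logarithm that diverges as the gap vanishes.

A motivating example is
$$\Theta_0=\{(0,-1)\}\cup\{(-t,0):0\le t\le1\}.$$
Theorem 8 of [2] claimed that $\rho_n=\Omega(\log n)$ here, but its authors have since noted that the proof is incorrect. Lattimore and Munos [1, Appendix A] refuted the claim. Their algorithm has regret $O(1)$ at $(0,-1)$ and $O(t^{-1}\log\log(1/t))$ at $(-t,0)$, which gives $\rho_n=O(\log\log n)$. They asked whether the double logarithm can be dropped, and whether a symmetric version of $\Theta_0$ might rescue the original claim. They also asked for lower bounds that go beyond special examples.

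Our main contribution is a lower bound for all piecewise linear structures, together with one anytime algorithm whose guarantee is governed by the same combinatorial object. For $\Theta_0$ the answer is a triple logarithm. The symmetric version has rate $\log\log n$, so it does not rescue the claim. With three arms, two line segments and a point already give six nested logarithms.

Most work on structured bandits concerns the coefficient of $\log n$ at a fixed parameter [4, 5], which is zero in the cases of interest here. Bounded regret has been studied for a known optimal mean [8, 2, 3], for finite classes [6], and when the optimal arm is informative [7]. The lower bound of [7] concerns a special class of structures and algorithms. The $\log\log n$ lower bound of [6] counts pulls of a non-informative arm in a finite class. For $\Theta_0$ we know of no earlier bounds better than $\Omega(1)$ and $O(\log\log n)$.

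Farrell [9] showed that testing a mean at an unknown scale costs a double logarithm. We borrow the idea of Chen and Li [10], who prove such bounds by placing a stopping time in disjoint windows. See [11] for recent related work on best-arm identification. The rate $\log n$ at hard parameters is classical [14, 4, 1].

## 2 Notation

**General.** We write $\log^{(k)}$ for the $k$-fold iterated logarithm. The relation $f\lesssim g$ means $f=O(g)$, while $f\asymp g$ means that both directions hold and $f\ll g$ means $f/g\to0$. Constants may depend on $\Theta$ and on any fixed sequence under discussion. We use two standard facts. For any event $E$,
$$P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P,P')+\log2, \tag{1}$$
and a standard Gaussian random walk satisfies
$$\mathbb P\Big(\max_{s\le N}|S_s|\ge\varepsilon\Big)\le2e^{-\varepsilon^2/(2N)}. \tag{2}$$

**Bandits.** There are $K\ge2$ arms with unit-variance Gaussian rewards. A parameter is identified with its mean vector, so $\mu^*(\theta)=\max_j\theta_j$ and $\Delta_j(\theta)=\mu^*(\theta)-\theta_j$. Each arm has a stack of independent rewards, and the average of the first $s$ is $\hat\mu_{j,s}$. The regret is $R_n=\sum_j\Delta_jT_j(n)$. In the definition of $\rho_n$, algorithms may randomise and may know $n$.

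**Structures.** Throughout, the closure of $\Theta$ is a finite union of compact convex polytopes, called *pieces*. Since $\mathbb E_\theta T_j(n)$ is continuous in $\theta$, we replace $\Theta$ by its closure. After subdividing, each piece has an arm that is optimal on all of it. We call $\Theta$ *one-dimensional* if its pieces are segments or points. Every structure drawn in [1] is one-dimensional.

Let $\mathbb F$ be the countable field generated by the coordinates of the vertices. A *form* is an affine function with coefficients in $\mathbb F$. Each piece is defined by finitely many inequalities $f\ge0$ with $f$ a form, and on each piece the gaps are forms.

## 3 An Index Algorithm

Enumerate the forms on $\mathbb R^K$ as $f_1,f_2,\dots$ and put
$$\lambda_\theta(s)=\inf_{u:\,f_u(\theta)\ne0}\Big\{u+\log\big(1+|\log(sf_u(\theta)^2)|\big)\Big\}.$$
The constant form gives $\lambda_\theta(s)=O(\log\log s)$. The other forms narrow the confidence interval at sample sizes that can be read off from $\theta$.

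**Algorithm 1.** Choose each arm once. Then repeat the following, where $T_j$ and $\hat\mu_j$ are the current counts and empirical means.

1. Call $\theta\in\Theta$ *admissible for arm $i$* if, for all $j$,
$$T_j(\hat\mu_j-\theta_j)^2\le8\lambda_\theta(T_j)+8\log\big(1+T_i\Delta_i(\theta)^2\big).$$
2. Let $X_i$ be the supremum of $T_i\Delta_i(\theta)^2$ over these $\theta$, or $0$ if there are none.
3. Choose an arm with the smallest $X_i$.

We denote this algorithm by $\pi^*$. Its confidence sets are modelled on those of UCB-S, and its minimum-index rule resembles IMED [12]. The indices are upper semicontinuous in $\hat\mu$, hence measurable. We make no claim of computational efficiency.

## 4 Theorems

Call $\theta\in\Theta$ *hard* if some $\theta'\in\Theta$ with $\mu^*(\theta')>\mu^*(\theta)$ agrees with $\theta$ on every optimal arm of $\theta$.

**Theorem 1.** Either $\rho_n(\pi^*)=O(1)$, or there are an integer $k\ge1$ and a constant $\beta>0$ such that
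$$(\log^{(k)}n)^\beta\lesssim\rho_n\le\rho_n(\pi^*)\lesssim\log^{(k)}n .$$
Moreover, $k=1$ if and only if a hard parameter exists, and in that case $\rho_n\asymp\log n$.

**Theorem 2.** If $\Theta$ is one-dimensional, then either $\rho_n=O(1)$ or $\rho_n\asymp\log^{(k)}n$ with $1\le k\le3K-3$. For every $K$ the value $k=3K-3$ is attained. Every $k\ge1$ occurs for some $K$.

For two arms let $W_i=\{\theta_i:\theta\in\Theta,\ \Delta_i(\theta)>0\}$. A parameter with unique optimal arm $i$ is hard exactly when $\theta_i\in W_i$. Following [1], it is *easy* if $\theta_i\notin\overline{W_i}$, and *ambiguous* if it is neither easy nor hard. Recall that $\Theta$ has been replaced by its closure.

**Theorem 3.** For $K=2$, the order of $\rho_n$ is given by the first row that applies.

| Condition | Order of $\rho_n$ |
|---|---|
| Some parameter is hard | $\log n$ |
| There are ambiguous parameters with arbitrarily small gap | $\log\log n$ |
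| Some parameter is ambiguous | $\log\log\log n$ |
| Otherwise | $O(1)$ |

**Theorem 4.** For $\Theta_0$ we have $\rho_n=(2+o(1))\log\log\log n$. Furthermore, every anytime algorithm with bounded expected regret at $(0,-1)$ satisfies
$$\limsup_{t\to0}\frac{t\,\sup_n\mathbb E_{(-t,0)}R_n}{\log\log(1/t)}>0 .$$

The second statement is the bandit counterpart of Farrell's theorem. It shows that the double logarithm in [1] cannot be dropped.

The triple logarithm has a simple explanation. After $B$ pulls of arm 2, the parameter $(-t,0)$ is mistaken for $(0,-1)$ with probability about $e^{-B/2}$. Recovering from the mistake has rescaled cost $\log\log n$. Balancing $B$ against $e^{-B/2}\log\log n$ gives the rate.

The following examples give all the rates $k\ge2$ in Theorem 2. Here $q\ge1$, $t$ ranges over $[0,1]$, and $e_j$ is a unit vector.

* **(a)** Let $K=q+1$. Take the segments $\gamma_j(t)=-te_j-e_{j+1}$ for $j<q$, the segment $\gamma_q(t)=-te_q$, and the point $-e_K$. Then $k=3q$. For $q=1$ this is $\Theta_0$.
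* **(b)** Add to (a) an arm $0$ with mean zero. Add also one parameter $\theta^+$ with mean $0$ on arm $0$ and mean $1$ on all other arms. Then $k=3q+1$.
* **(c)** Let $K=2q$ and take $\gamma_j(t)=-te_j-e_{j+2}$ for $j\le K$, where $e_{K+1}=e_{K+2}=0$. Then $k=3q-1$. For $q=1$ this is the symmetric problem of [1, Figure 4(b)].

## 5 Patterns and the Upper Bound

Consider a sequence of tuples $(\theta^1,\dots,\theta^K)$ in which each $\theta^j$ stays in one piece and has $\Delta_j(\theta^j)>0$. We suppress the sequence index. Call the sequence a *germ* if every form on $\mathbb R^{K\times K}$ is eventually zero or eventually non-zero along it, and the ratio of any two forms of the second kind converges in $[-\infty,\infty]$. There are countably many forms, so a diagonal argument extracts a germ from any such sequence.

Forms of different magnitudes are linearly independent. A germ therefore has finitely many magnitudes, which we represent by
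$$1=\tau_0\gg\tau_1\gg\dots\gg\tau_m>0.$$
Write $\operatorname{ord}f=l$ if $|f|\asymp\tau_l$, and $\operatorname{ord}f=\infty$ if $f$ is eventually zero. Put
$$a_j=\operatorname{ord}\Delta_j(\theta^j),\qquad b_{ij}=\operatorname{ord}(\theta^i_j-\theta^j_j).$$
Let $L_i$ be the set of finite orders of forms that depend only on $\theta^i$. It contains $0$ and $a_i$.

Given integers $h_1,\dots,h_K$ and $r_1,\dots,r_m$ in $\{0,\dots,k\}$, define
$$r(a,b)=r(b,a)=\max\{r_l:a<l\le b\}\quad\text{for }a<b,$$
with $r(a,a)=0$ and $r(a,\infty)=\infty$. Also define
$$H_{ij}=\max\big\{h_j,\ r(\min\{a_j,b_{ij}\},a_j)\big\}.$$
The germ and these integers form a *pattern of height $k$* if each pair $(i,j)$ satisfies one of the following.

* **(P1)** $b_{ij}>a_j$ and $r(a_j,b_{ij})\ge h_j$.
* **(P2)** $h_i>H_{ij}$.
* **(P3)** $r(a_j,c)\ge H_{ij}+2$ for all $c\in L_i$.

Diagonal pairs always satisfy (P1). A pair is *weak* if it satisfies only (P1) and $r(a_j,b_{ij})=0$, which forces $h_i=h_j=0$. A pattern with no weak pair is *strict*.

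Informally, $\theta^i$ objects to further pulls of arm $i$, and the integers count nested exponentials. The conditions give three reasons why samples of arm $j$ fail to dismiss $\theta^i$. In (P1) the means are too close. In (P2) a wrong dismissal is too expensive. In (P3) the scale of the test cannot be read off from $\theta^i$.

We record two consequences of the definition. The first is that
$$\text{(P3) implies }\ L_i\cap[\min\{a_j,b_{ij}\},a_j]=\emptyset,\ \text{ and hence }a_j,b_{ij}>0. \tag{3}$$
The second is that some pair fails (P1), so every pattern has $k\ge1$. Indeed, if $\theta^i$ has the largest optimal mean and $j$ is optimal for it, then $\theta^i_j-\theta^j_j\ge\Delta_j(\theta^j)$.

**Theorem 5.** If there is no pattern, then $\rho_n(\pi^*)=O(1)$. If the least height of a pattern is $k$, then $\rho_n(\pi^*)\lesssim\log^{(k)}n$.

*Proof.* Let $M_n$ be the supremum of $\min_iX_i$ over all $\hat\mu\in\mathbb R^K$ and all counts in $\{1,\dots,n\}$.

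**Step 1: Reduction to $M_n$.** Fix $\theta$. Let $Y$ be the least $y\ge0$ such that
$$s(\hat\mu_{j,s}-\theta_j)^2\le8\lambda_\theta(s)+8y\quad\text{for all }j,s.$$
Let $\zeta_{u,p}$ be the minimum of the $u$th term in the definition of $\lambda_\theta(s)$ over $s\in[2^p,2^{p+1})$. Then
$$\mathbb P_\theta(Y>y)\overset{(a)}\le2K\sum_{u,p}e^{-2\zeta_{u,p}-2y}\overset{(b)}\lesssim e^{-2y},$$
where (a) is a union bound and (2). Step (b) holds uniformly in $\theta$, because $\sum_ue^{-2u}$ and $\sum_{p\in\mathbb Z}(1+|p|)^{-2}$ converge.

Suppose arm $i$ is chosen by the index rule when $T_i\Delta_i(\theta)^2>e^Y$. Then $\theta$ is admissible for it, so $T_i\Delta_i(\theta)^2\le X_i\le M_n$. Hence $\Delta_i(\theta)^2(T_i(n)-1)\le M_n+e^Y$, and so $\rho_n(\pi^*)\le M_n+O(1)$.

It remains to prove the following. If $M_n\to\infty$ along a sequence of horizons, then there is a pattern of some height $k'$ such that $M_n\lesssim\log^{(k')}n$ along a subsequence.

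**Step 2: Extracting a germ.** Choose counts, empirical means and parameters $\theta^j$ admissible for arm $j$ such that
$$x_j:=T_j\Delta_j(\theta^j)^2\ge M_n/2.$$
Put $x=\min_jx_j$ and pass to a germ. Define
$$D(a,c)=2+|\log(\tau_a/\tau_c)|,\qquad I_{ij}=T_j(\theta^i_j-\theta^j_j)^2.$$
Since $T_j\asymp x_j/\tau_{a_j}^2$, for every $c\in L_i$ we have $\lambda_{\theta^i}(T_j)\lesssim\log x_j+\log D(a_j,c)$. In particular $\lambda_{\theta^j}(T_j)\lesssim\log x_j$. Admissibility of $\theta^i$ and $\theta^j$ now gives
$$I_{ij}\lesssim\log x_i+\log x_j+\min_{c\in L_i}\log D(a_j,c). \tag{4}$$

**Step 3: Counting exponentials.** Pass to a subsequence along which the finitely many sequences used below, and their logarithms, are pairwise comparable under $\lesssim$, with ratios converging in $[0,\infty]$. Let $Q$ be the finite family consisting of the non-zero $I_{ij}$ and the $D(a,c)$.

For a sequence $y$, let $h(y)$ be the largest $p$ for which there is a chain $y_0,\dots,y_{p-1}\in Q$, $y_p=y$ with
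$$x\lesssim y_0,\qquad y_{s}\lesssim\log(2+y_{s+1})\quad(s<p).$$
Put $h(y)=0$ if there is no such chain. The members of a chain are distinct, so $h(y)$ is finite. The definition gives three properties.

1. If $\log(2+y)\lesssim\log(2+y')$, then $h(y)\le h(y')$. In particular $h(yy')=\max\{h(y),h(y')\}$ for $y,y'\ge1$.
2. If $y\in Q$ and $x\lesssim y\lesssim\log(2+y')$, then $h(y')>h(y)$.
3. If $h(y)=p\ge1$, then $x\lesssim\log^{(p)}y$.

Set $h_j=h(x_j)$ and $r_l=h(\tau_{l-1}/\tau_l)$. Then $r(a,b)=h(\tau_a/\tau_b)$ for $a\le b$.

**Step 4: Checking the conditions.** Suppose $(i,j)$ fails (P1), and write $a=a_j$ and $b=b_{ij}$. We have $I_{ij}\asymp x_j(\tau_b/\tau_a)^2$. If $b\le a$, then $I_{ij}\gtrsim x_j$. If $b>a$, then $r(a,b)<h_j$, so $I_{ij}=x_j^{1-o(1)}$ and $x\lesssim\log x_j$. In both cases
$$h(I_{ij})=H_{ij},\qquad I_{ij}\gtrsim x,\qquad I_{ij}\gg\log x_j.$$
By (4), either $I_{ij}\lesssim\log x_i$, or $I_{ij}\lesssim\log D(a,c)$ for all $c\in L_i$. In the first case property 2 gives (P2). In the second case two applications of it give (P3).

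Finally let $k'=h(n)$. Since $T_j\le n$, we have $h_j\le k'$ and $r(0,a_j)\le k'$. Replace each $r_l$ by $\min\{r_l,k'\}$. This preserves $H_{ij}$, (P1) and (P2). It also preserves (P3), whose case $c=0$ shows that $H_{ij}+2\le k'$. We obtain a pattern of height $k'$, so $k'\ge1$, and property 3 gives $M_n\lesssim\log^{(k')}n$. ∎

## 6 Lower Bounds

We first show that the magnitudes in a germ can be prescribed freely.

**Lemma 6.** Fix a germ and a finite list of forms. There are a constant $U_*>0$ and a box $\Xi$ with the following property. Let $t_0=1$, $0\le t_l\le e^{-U_*}t_{l-1}$ for $l\le m$, and $t_\infty=0$. Then every $\xi\in\Xi$ gives a tuple in the original pieces at which each listed form satisfies $|f|\asymp t_{\operatorname{ord}f}$, uniformly in $t$ and $\xi$. The non-zero values have the same sign as in the germ.

*Proof.* For each $l$, the forms of order at least $l$ make up a subspace over $\mathbb F$. Choose an *adapted* basis $1,\phi_1,\dots,\phi_{K^2}$, meaning one that contains a basis of each of these subspaces. The $\phi_u$ are affine coordinates on $\mathbb R^{K\times K}$. Define the tuple by $\phi_u=\xi_ut_{\operatorname{ord}\phi_u}$ for finite orders, and $\phi_u=0$ otherwise.

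Let $\xi^*_u=\lim\phi_u/\tau_{\operatorname{ord}\phi_u}$. A form $f$ of order $l$ is a combination of basis elements of order at least $l$, so it vanishes if $t_l=0$. Otherwise $f/t_l$ is close to the non-zero number $\lim f/\tau_l$, provided $\Xi$ is a small box about $\xi^*$ and $U_*$ is large. Adding the inequalities that define the pieces to the list completes the proof. ∎

The list will always include the gaps, the differences of coordinates, and any other form named in the argument. *Truncating at $c$* means taking $t_l>0$ exactly for $l\le c$. Listed forms of order at most $c$ then keep their sign, and the others vanish.

**Theorem 7.** A pattern of height $k$ implies $\rho_n\gtrsim(\log^{(k)}n)^{1/(4m+2)}$. A strict pattern of height $k$ implies $\rho_n\gtrsim\log^{(k)}n$.

*Proof.* **Step 1: A random tuple.** Let $C=4m+2$, $y_k=n^{1/C}$ and $y_p=(\log y_{p+1})^{1/C}$ for $1\le p<k$. Then $\log y_1\asymp\log^{(k)}n$. Put $Z=\log y_1$ in the strict case, and $Z=(\log y_1)^{1/C}$ otherwise.

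Suppose the theorem fails. Then along a sequence of horizons there are algorithms with $\rho_n(\pi)\le\rho$, where $1\le\rho\ll Z$. Put $y_0=\sqrt{\rho Z}$ and $x_j=y_{h_j}$.

Draw a tuple from Lemma 6 with $\xi$ uniform on $\Xi$. Independently of $\xi$ and of each other, take $U_l=\log(t_{l-1}/t_l)$ uniform on $[\log y_{r_l},2\log y_{r_l}]$. The one exception is that in the strict case we put $U_l=U_*$ whenever $r_l=0$. Define
$$s_j=\lceil x_j/\Delta_j(\theta^j)^2\rceil,\qquad I_{ij}=s_j(\theta^i_j-\theta^j_j)^2\lesssim x_j(t_{b_{ij}}/t_{a_j})^2 .$$
Then $\sum_js_j\lesssim y_k^{4m+1}\ll n$.

For $p<k$ let $w_p=y_p^{4m+1}$, except that $w_0=y_0$ in the strict case. In all cases $1\ll w_p\ll\log y_{p+1}$.

Assign to each pair a condition that it satisfies. In the strict case, avoid (P1) whenever $r(a_j,b_{ij})=0$. Pairs assigned (P1) have $I_{ij}\lesssim1$, and all other pairs have $I_{ij}\lesssim w_{H_{ij}}$. Let $J_i$ be the set of $j$ for which $(i,j)$ is assigned (P3). We have $x_i/\rho\to\infty$, and $\log(x_i/\rho)\sim\log x_i$ when $h_i\ge1$. Therefore
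$$1+\sum_{j\notin J_i}I_{ij}\ll\log(x_i/\rho). \tag{5}$$

**Step 2: Unknown scales.** Let $\sigma_i$ be the time at which $T_i$ reaches $s_i$. For $j\in J_i$ write $H=H_{ij}$ and $a=a_j$, and define
$$q_{ij}=\mathbb P_{\theta^i}\big(\sigma_i\le n,\ s_j/w_H<T_j(\sigma_i)\le s_j\big).$$
We claim that, averaging over the tuple,
$$\mathbb E q_{ij}\lesssim\frac{\log w_H}{\log y_{H+2}}. \tag{6}$$

Let $N=T_j(\sigma_i)$, with $N=0$ if $\sigma_i>n$. Since $s_i$ is a function of $\theta^i$, the law of $N$ depends on the tuple only through $\theta^i$. Given $N$, the event defining $q_{ij}$ confines $\log t_a$ to an interval of length $O(\log w_H)$.

Choose a second adapted basis $1,\psi_1,\dots$ that contains a basis of the forms in $\theta^i$. This is done by extending an adapted basis of that subspace. Put $\xi'_u=\psi_u/t_{\operatorname{ord}\psi_u}$ for finite orders. For fixed $t$, the map $\xi\mapsto\xi'$ is affine and block triangular. Its coefficients are bounded, and its diagonal blocks are invertible and independent of $t$.

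It follows that the law of $(t,\xi')$ is at most a constant times the law under which $\xi'$ is uniform on a fixed box and independent of $t$. We may therefore work under the latter, defining the law of $N$ arbitrarily at new values of $\theta^i$. Now $\theta^i$ is a function of $\xi'$ and $(t_c)_{c\in L_i}$.

Let $c^-<a<c^+$ be the neighbours of $a$ in $L_i$. By (P3) there are $l\in(c^-,a]$ and $l'\in(a,c^+]$ such that $U_l$ and $U_{l'}$ are uniform on intervals of lengths $\ell,\ell'\ge\log y_{H+2}$. Condition on $\xi'$ and on the other $U$'s. Then $\theta^i$ depends only on $U_l+U_{l'}$, while $-\log t_a$ equals $U_l$ plus a constant.

The pair $(U_l,U_l+U_{l'})$ has density at most $1/(\ell\ell')$, and its second coordinate ranges over an interval of length $\ell+\ell'$. The probability in question is therefore $O(\log w_H)(\ell+\ell')/(\ell\ell')$. If $c^+$ does not exist, then $\theta^i$ does not depend on $U_l$, and the probability is $O(\log w_H)/\ell$. This proves (6).

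Since $\log y_{H+2}\ge y_{H+1}^2$, Markov's inequality lets us fix a tuple with $q_{ij}\le1/y_{H_{ij}+1}$ for all $i$ and all $j\in J_i$.

**Step 3: A race between the arms.** Run the algorithm on the bandit with means $\nu_j=\theta^j_j$, which need not lie in $\Theta$. Let $\sigma=\min_i\sigma_i$, which is at most $n$. For $J\subseteq J_i$ let $E_{i,J}$ be the event that $\sigma=\sigma_i$ and
$$\{j\in J_i:T_j(\sigma)>s_j/w_{H_{ij}}\}=J.$$
This event is determined by the algorithm's randomness, the first $\lfloor s_j/w_{H_{ij}}\rfloor$ rewards of each arm in $J_i\setminus J$, and the first $s_j$ rewards of every other arm. Hence
$$\mathbb P_\nu(E_{i,J})\overset{(a)}\lesssim\frac{1+\sum_{j\notin J_i}I_{ij}+\sum_{j\in J}w_{H_{ij}}}{\log(1/\mathbb P_{\theta^i}(E_{i,J}))}\overset{(b)}\le\frac{1+\sum_{j\notin J_i}I_{ij}}{\log(x_i/\rho)}+\sum_{j\in J}\frac{w_{H_{ij}}}{\log y_{H_{ij}+1}}\overset{(c)}\longrightarrow0 .$$
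Here (a) is (1) applied to those rewards. For (b), the probability $\mathbb P_{\theta^i}(E_{i,J})$ is at most $\rho/x_i$ by Markov's inequality, and at most $q_{ij}$ for each $j\in J$. Step (c) follows from (5) and the choice of $w_p$. The finitely many events $E_{i,J}$ cover the sample space, which is a contradiction. ∎

## 7 Proof of Theorems 1 and 2

*Proof of Theorem 1.* The first statement follows from Theorems 5 and 7, with $k$ the least height of a pattern.

Suppose $\theta$ is hard, with witness $\theta'$. Put $(\theta^j,h_j)=(\theta',1)$ if $j$ is optimal for $\theta$, and $(\theta^j,h_j)=(\theta,0)$ otherwise. In this constant germ every pair has $b_{ij}=\infty$ or satisfies (P2). It is therefore a strict pattern of height 1.

Conversely, take a pattern of height 1. Then (P3) is impossible, and $r(\min\{a_j,b_{ij}\},a_j)=0$ for all pairs. Every pair with $h_i=0$ or $h_j=1$ satisfies (P1). Since some pair fails (P1), some $h_i$ is zero.

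Among the $\theta^i$ with $h_i=0$, let $\theta$ have the largest optimal mean. If $h_j=0$, then $\Delta_j(\theta)\ge(1-o(1))\Delta_j(\theta^j)$. Thus $h_j=1$ on the set
$$S=\{j:\operatorname{ord}\Delta_j(\theta)>a_j\},$$
which contains the optimal arms of $\theta$. Let $j^*$ minimise $a_j$ over $S$, and put $\theta'=\theta^{j^*}$. Then $\mu^*(\theta')-\mu^*(\theta)$ is positive and has order $a_{j^*}$.

Truncate at the largest $c$ with $r(a_{j^*},c)=0$. The inequality $\mu^*(\theta')>\mu^*(\theta)$ survives. Let $j$ be optimal for the truncated $\theta$, so that $\operatorname{ord}\Delta_j(\theta)>c$.

* If $j\in S$, then $b_{ij}>a_j\ge a_{j^*}$ and $r(a_j,b_{ij})\ge1$, so $b_{ij}>c$ for all $i$.
* If $j\notin S$, then $a_j>c$ and $r_{c+1}=1$, so again $b_{ij}>c$ for all $i$.

In both cases $\theta_j=\theta'_j$ after truncation. Hence the truncated $\theta$ is hard. ∎

*Proof of Theorem 2.* The forms on a segment span a space of dimension two, so $L_i=\{0,\ell_i\}$ for some $\ell_i\ge0$. If $\ell_i>0$, every coordinate of $\theta^i$ equals $\alpha+\alpha'f$, where $\alpha,\alpha'\in\mathbb F$ and $f$ is a fixed form of order $\ell_i$. It follows that
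$$\text{(P3) implies }b_{ij}\ge a_j,\text{ and hence }H_{ij}=h_j. \tag{7}$$
Indeed, (3) gives $a_j>0$, so $\theta^j_j=\alpha+O(\tau_{a_j})$. If $b_{ij}<a_j$, then $b_{ij}=\operatorname{ord}(\theta^i_j-\alpha)\in L_i$, which contradicts (3).

**Step 1: Transferring an arm.** Call arm $j$ *low* if $h_j=0$, and say that the sequence $\theta^j$ *owns* it. Suppose $i$ and $j$ are low, and that
$$a':=\operatorname{ord}\Delta_j(\theta^i)\le a_j,\qquad b_{ij}>a'. \tag{8}$$
We claim that replacing $\theta^j$ by $\theta^i$ leaves a pattern. Orders that no longer occur are deleted, and $r(\cdot,\cdot)$ is kept on the rest.

A pair $(j,j')$ with $j'\ne j$ inherits the condition of $(i,j')$. For a pair $(i',j)$, let $b'$ be the new order of the difference. If $b'>a'$, then (P1) holds. Otherwise $b'=b_{i'j}\le a'\le a_j$, and the old pair satisfied (P2) or (P3). Condition (P2) persists because $r(b',a')\le r(b',a_j)$. Condition (P3) persists because (7) forces $b'=a'=a_j$.

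**Step 2: Removing weak pairs.** Among patterns of a given height, take one whose low arms have the fewest distinct owners. Suppose $(i,j)$ is weak. Then one of $r(\ell_i,\ell_j)$, $r(0,\ell_i)$ and $r(0,\ell_j)$ is zero. This is trivial unless $0,\ell_i,\ell_j$ are distinct, and in that case $a_j$ and $b_{ij}$ are two of these three numbers. Name the two distinct owners $A$ and $B$ so that
$$r(\ell_A,\ell_B)=0\quad\text{or}\quad r(0,\ell_A)=0. \tag{9}$$
For every arm $u$ we have the identity
$$\Delta_u(A)-\Delta_u(B)=\mu^*(A)-\mu^*(B)-(A_u-B_u). \tag{10}$$

Let $u$ be a low arm owned by $A$. By (9), condition (P3) fails for $B$ and $u$. Condition (P2) fails too, so $\operatorname{ord}(A_u-B_u)>a_u$. If $\operatorname{ord}\Delta_u(B)\le a_u$ for all such $u$, we can transfer them all to $B$, contrary to minimality. So this fails for some $u$, and (10) shows that $\mu^*(A)-\mu^*(B)$ is positive of order $d=a_u\le\ell_A$.

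Now let $u$ be a low arm owned by $B$. We claim that $\operatorname{ord}(A_u-B_u)>\min\{a_u,d\}$. This is clear under (P1). Under (P3) we have $a_u=\ell_B$, and both $r(\ell_A,\ell_B)$ and $r(0,\ell_B)$ are positive. Then (9) gives $r(0,\ell_A)=0$, so $\ell_B>\ell_A\ge d$, and the claim follows from (7).

By (10), $\operatorname{ord}\Delta_u(A)=\min\{a_u,d\}$, so (8) holds. All low arms of $B$ can be transferred to $A$, again contrary to minimality. The pattern is therefore strict, and Theorems 5 and 7 give the exact order.

**Step 3: Bounding the height.** Let $g_0<\dots<g_p$ be the distinct values of the $h_j$, and put $g_{p+1}=\infty$. Apply to all $h_j$ and $r_l$ the non-decreasing map that is $0$ below $g_0$ and is otherwise given by
$$y\mapsto3s+\min\{y-g_s,2\}\qquad(g_s\le y<g_{s+1}).$$
This preserves (P1) and (P2). By (7) it also preserves (P3). The new height is $3p+2$, which is at most $3K-4$ unless $p=K-1$.

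If $p=K-1$, exactly one arm $j_0$ has $h_{j_0}=0$, and the others have $h_j\ge3$. Every pair $(i,j_0)$ with $i\ne j_0$ satisfies (P2), since (P1) and (P3) each imply $H_{ij_0}=0$. The further map $y\mapsto\max\{y-2,0\}$ preserves (P2) for these pairs, and all conditions for pairs with $j\ne j_0$. It reduces the height to $3K-3$.

**Step 4: The examples.** A hard parameter gives $k=1$.

For (a), take $\theta^j=\gamma_j(\tau_{K-j})$ and $h_j=3(K-j)-2$ for $j<K$. Take also $\theta^K=-e_K$, $h_K=0$ and $r_l=3l$. Pairs with $j=K$ or $j=i+1$ satisfy (P2), and the other off-diagonal pairs satisfy (P3). The height is $3q$.

Conversely, every pattern for (a) has $\theta^K=-e_K$. For $j<K$ we have $b_{jK}=a_K=0$, so (P2) gives $h_j>h_K$. Since $b_{Kj}=a_j$, the pair $(K,j)$ must satisfy (P3). Thus $a_j>0$, which puts $\theta^j$ on $\gamma_j$, and $r(0,a_j)\ge h_j+2$. For $1<j<K$ we then have $b_{j-1,j}=0$, and (P2) gives
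$$h_{j-1}>r(0,a_j)\ge h_j+2. \tag{11}$$
Starting from $h_q\ge1$, we obtain $r(0,a_1)\ge3q$.

For (b), every pattern has $\theta^0=\theta^+$, and the other $\theta^j$ come from (a). Since $b_{01}=0$, condition (P2) requires $h_0>r(0,a_1)\ge3q$. Adding $h_0=3q+1$ to the pattern above attains this value.

For (c), take $\theta^j=\gamma_j(\tau_{K+1-j})$, $h_j=3\lfloor(K-j)/2\rfloor$ and $r_{K+1-j}=h_j+2$. Pairs with $j=i+2$ satisfy (P2), and the other off-diagonal pairs satisfy (P3). The height is $3q-1$.

Conversely, in any pattern for (c) let $i$ minimise $h_i$. Each of the $q$ arms $j$ of the opposite parity has $b_{ij}=a_j$, so $(i,j)$ satisfies (P3). The argument for (11) applies to these arms with $j-2$ in place of $j-1$. It gives height at least $3(q-1)+2$. ∎

## 8 The Ambiguous Case

*Proof of Theorem 3.* By Theorem 1 we may assume that no parameter is hard. Each $W_i$ is a finite union of intervals with endpoints in $\mathbb F$.

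**Step 1: Constructing patterns.** Let $\theta$ be ambiguous, say with optimal arm 1, and put $z=\theta_1\in\overline{W_1}\setminus W_1$. Some piece has points with $\Delta_1>0$ whose first coordinates tend to $z$. Their limit points must equal $(z,z)$, because $z\notin W_1$. So this piece contains a segment $(z,z)+tv$ on which $\Delta_1>0$ for $t>0$.

Take $\theta^1=(z,z)+\tau_1v$, $\theta^2=\theta$, $h_1=1$, $h_2=0$ and $r_1=3$. Then $(1,2)$ satisfies (P2) and $(2,1)$ satisfies (P3). This is a strict pattern of height 3.

Suppose now that there are ambiguous parameters with arbitrarily small gap. There are finitely many choices of $z$. By convexity we may therefore assume that $(z,z-t)\in\Theta$ for all small $t>0$. Take $\theta^2=(z,z-\tau_1)$, $\theta^1=(z,z)+\tau_2v$, $h_1=h_2=0$ and $r_1=r_2=2$. Both pairs satisfy (P3), so this is a strict pattern of height 2.

**Step 2: Excluding (P1).** Consider any pattern, and suppose that $b_{ij}>a_j$ with $i\ne j$. If also $b_{ij}>a_i$, truncating at $\max\{a_1,a_2\}$ produces a hard parameter. Hence $a_j<b_{ij}\le a_i$. The identity
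$$(\theta^i_j-\theta^j_j)+(\theta^j_i-\theta^i_i)=\Delta_i(\theta^i)+\Delta_j(\theta^j)$$
gives $b_{ji}=a_j\in L_j$. By (3), the pair $(j,i)$ must satisfy (P2), so $h_j>\max\{h_i,r(a_j,a_i)\}$. Then $(i,j)$ fails all three conditions. We conclude that $b_{ij}\le a_j$ for both off-diagonal pairs.

**Step 3: Finding ambiguous parameters.** Label the arms so that $h_2\le h_1$. Then $(2,1)$ satisfies (P3), so the height is at least $h_1+2$. By (3), $\theta^1\to(z,z)$ and $\theta^2_1\to z$ for some $z\in\overline{W_1}$.

If $a_2=0$, the limit of $\theta^2$ is ambiguous. The pair $(1,2)$ must satisfy (P2), so $h_1\ge1$ and the height is at least 3.

It remains to show that $a_2>0$ yields ambiguous parameters with arbitrarily small gap. In this case both sequences tend to $(z,z)$. For $i\ne j$ we have $\theta^j_j\in W_j$ and $\theta^i_j\notin W_j$. So $z$ is a boundary point of $W_j$ and belongs to $\mathbb F$, and these two coordinates eventually do not lie strictly on the same side of $z$. Putting $c_i=\operatorname{ord}(\theta^i_j-z)$, we get $b_{ij}\le c_i$.

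If $c_i>a_i$ for some $i$, truncating at $a_i$ with $t_1$ small gives the required parameters. Otherwise $c_i\le a_i$ and $c_i\in L_i$ for both $i$. Condition (P3) for $(2,1)$ then forces $c_2>a_1$ and $r(a_1,c_2)\ge h_1+2$. Thus
$$b_{12}\le c_1\le a_1<c_2\le a_2,$$
and $(1,2)$ fails all three conditions, which is a contradiction. Theorems 5 and 7 now give the table. ∎

*Proof of Theorem 4.* Put $\Lambda=\log\log n$.

**Step 1: The upper bound.** Alternate between two phases, each using only its own rewards. In the first, pull arm 2 until the sum $S_s$ of its $s$ rewards satisfies $S_s+s/2\le-\log\Lambda$. In the second, pull arm 1 until $S_s\le-\sqrt{8s\Lambda}$.

Under $(0,-1)$, the first phase has mean length $2\log\Lambda+O(1)$. This follows from Wald's identity, since the expected overshoot of a random walk with positive drift and finite variance is bounded uniformly in the threshold [13]. By (2) on dyadic blocks, the second phase ends before time $n$ with probability $O(e^{-2\Lambda}\log n)=o(1)$. Hence $\mathbb ET_2(n)\le(2+o(1))\log\Lambda$.

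Under $(-t,0)$, the process $e^{-S_s-s/2}$ is a martingale in the first phase, so that phase ends with probability at most $1/\Lambda$. The second phase has mean length $O(\Lambda/t^2)$. Hence $t^2\mathbb ET_1(n)=O(1)$.

**Step 2: The lower bound.** Fix $\delta\in(0,1)$. We show that there is a $c>0$ such that the following holds for large $n$. If $\mathbb E_{(0,-1)}T_2(n)\le B$ with $1\le B\le\sqrt n$, then some $t\in[n^{-1/3},n^{-1/6}]$ satisfies
$$t^2\,\mathbb E_{(-t,0)}T_1(n)\ge c\Lambda e^{-(1+2\delta)B/2}. \tag{12}$$

Let $\eta>0$ be small in terms of $\delta$. Put $s_1=\lceil\eta\Lambda/t^2\rceil$ and $s_2=\lceil(1+\delta)B\rceil$, so that $s_1+s_2\le n$. Define $\sigma_1,\sigma_2$ as before, and let $E_i$ be the event that $\sigma_i$ comes first.

Under $(0,-1)$, the event $\sigma_2\le n$ has probability at most $1-\delta/2$, and the law of $T_1(\sigma_2)$ on it does not depend on $t$. At least $\sqrt{\log n}$ values of $t$ in our range have disjoint windows $(\eta/t^2,s_1]$. Choose one whose window has probability at most $e^{-\Lambda/2}$. For $\nu=(-t,-1)$,
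$$\mathbb P_\nu\big(E_2,\,T_1(\sigma_2)\le\eta/t^2\big)\overset{(a)}\le1-\frac\delta2+\frac{\sqrt\eta}2,\qquad \mathbb P_\nu\big(E_2,\,T_1(\sigma_2)>\eta/t^2\big)\overset{(b)}\le2\eta,$$
where (a) is Pinsker's inequality for the first $\lfloor\eta/t^2\rfloor$ rewards of arm 1, and (b) is (1) for its first $s_1$ rewards. Hence $\mathbb P_\nu(E_1)\ge\delta/4$.

On the first $s_2$ rewards of arm 2, the likelihood ratio of $(-t,0)$ to $\nu$ is $e^{G-s_2/2}$, where $G\sim\mathcal N(0,s_2)$ under $\nu$. Chebyshev's inequality gives
$$\mathbb P_{(-t,0)}(E_1)\ge\frac\delta8\exp\Big(-\frac{s_2}2-\sqrt{8s_2/\delta}\Big).$$
Multiplying by $t^2s_1\ge\eta\Lambda$ proves (12).

For an algorithm with $\rho_n(\pi)\le\sqrt n$, take $B=\max\{1,\rho_n(\pi)\}$. Then (12) gives $B\ge(2-o(1))\log\Lambda/(1+2\delta)$, and letting $\delta\to0$ proves the first statement. Keeping $B$ fixed and letting $n\to\infty$ proves the second. ∎

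## 9 Conclusion

For piecewise linear structures, the uniform factor $\log n$ of UCB-S is needed only when a hard parameter exists. Otherwise it can be reduced to $\log\log n$ or less, and the least height of a pattern says how much less.

Our bounds have the exact order for one parameter, for two arms, and whenever $k=1$. In the remaining cases they determine the number of logarithms, but we do not know whether $\beta=1$ is always possible in Theorem 1. The constants in Theorem 5 come from a compactness argument and are not explicit. Explicit constants, an efficient algorithm, and the case of curved structures remain open.
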